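\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}

\begin{document}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pipelined training as a Wess--Zumino--Witten model with absorbing boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The field equations of pipelined training, in depth and training time, lose stability at a learning rate set by the round trip of the signals. We ask whether they contain a relativistic field theory, and whether the delay is what destabilizes them. For linear orthogonal networks, on any compact group and for any data, the pipeline that sends back the target in place of the residual is exactly the Wess--Zumino--Witten model with the loss as its potential. Its bulk conserves energy, and all dissipation is radiation through the input and the output. The threshold then disappears: at every learning rate and from every initial state the field converges, either to a critical point of the loss or to an unstable kink. The threshold of the usual pipeline comes from a reflection at the output. One local term in the error equation cancels this reflection near an interpolating minimum of any network, leaves no growing mode at any signal speed, and has a counterpart for finitely many layers. For orthogonal networks with condition number $\chi\gg1$, the decay rate per round trip rises from at most $\pi^2/(2\chi)$ to $2\pi/\sqrt\chi$. This is reached without momentum, and it is $\pi$ times the rate of the optimally tuned synchronous heavy ball.
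\end{abstract}

\maketitle

\section{Introduction}

In a pipeline, the layers of a network keep learning while the signals are in transit. Holanda and Cunha~\cite{HC} describe this by a master system in which activations and errors cross the depth at a finite speed $c$. They obtain it from a doubled action, as is usual for dissipative systems. Near an interpolating minimum its stability is governed by the ratio $G$ of the round trip of the signals to the relaxation time of the output. Training is stable for $G<\pi/2$, and if the neural tangent kernel is uniform in depth, a Hopf bifurcation occurs at $G=\pi^2/2$.

Restrictions of this kind run through the theory of delayed training. The critical step is inversely proportional to the delay~\cite{giladi}, and nonlinear guarantees assume small steps~\cite{huo,stich}. Weight prediction~\cite{kosson,HC}, Taylor corrections~\cite{zheng} and projected updates~\cite{fresco} reduce the effect of the delay. Closest to our work, apart from Ref.~\cite{HC}, is that of Pehle and Slotine~\cite{PS}. They study a different hyperbolic relaxation of backpropagation, with an energy balance for perturbations that gives contraction when the Hessians have a definite sign. They also show how reflections are removed by matching impedances or by Riccati equations. Pfaff and Uhlenbeck~\cite{PU} relate deep linear networks formally to a reduced Yang--Mills equation.

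The master system has two light-cone derivatives, which suggests a question: is it a relativistic field theory in disguise? We find that it is, for networks whose blocks generate a compact group, and that the answer locates the cause of the threshold.

Our results are the following. (i) For a linear orthogonal network, the squared error can be written as a linear cost, so that the output returns the target. The product of the forward and backward propagators then obeys the Wess--Zumino--Witten (WZW) equation, with the loss as potential and with absorbing boundaries (Sec.~\ref{sec:wzw}). (ii) Every solution of this nonlinear problem converges to a static one, for every $c$. The static solutions are the critical points of the loss and, at large learning rates, kinks. All of them except the local minima are unstable (Sec.~\ref{sec:global}). (iii) For any network, a local correction of the errors replaces the round-trip delay between two layers by their distance, and no normal mode grows. With finitely many layers, each layer may use a step set by its own curvature alone (Secs.~\ref{sec:matched} and \ref{sec:lattice}). (iv) The modes of an orthogonal network decay at an accelerated rate, whose constant we compute (Sec.~\ref{sec:rate}). Table~\ref{tab} compares the two pipelines.

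Several ingredients are borrowed. The WZW equation and its integrable deformations are known~\cite{witten,hsg}. Targets are sent backward in target propagation~\cite{bengio} and in the monotone sweeps of quantum control~\cite{maday}. Our correction carries curvature backward as in differential dynamic programming~\cite{mayne}, and it uses the directional variable of Ref.~\cite{PS}. The convergence proof combines sidewise energy estimates~\cite{zuazua} with the \L ojasiewicz inequality, which has been applied to scalar waves with boundary damping~\cite{jiao}. We have not found the equivalence (i), or the consequences (ii)--(iv) for pipelined training, in the literature.

\begin{table}[b]
\caption{\label{tab}Two pipelines for the same orthogonal network and the same loss. Their synchronous limits coincide. Rates are per round trip, near a zero of the loss, for a large condition number $\chi$.}
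\begin{ruledtabular}
\begin{tabular}{lll}
 & Residual~\cite{HC} & Target\\
\hline
Signal sent back & $\bh-Y$ & $-Y$\\
Delay between $\tau$, $\sigma$ & $(2D-\tau-\sigma)/c$ & $|\tau-\sigma|/c$\\
Minimum is stable for & $G<\pi^2/2$ & every $G$\\
Best decay rate & $\lesssim\pi^2/(2\chi)$ & $2\pi/\sqrt\chi$\\
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:wzw} derives the field equation, Sec.~\ref{sec:global} gives its long-time behavior, Sec.~\ref{sec:modes} treats normal modes, and Sec.~\ref{sec:conclusion} lists what remains open. The two longer proofs are in Appendices~\ref{app:conv} and \ref{app:rate}.

\section{Orthogonal networks as a relativistic field theory}
\label{sec:wzw}

\subsection{Two costs with the same loss}
\label{sec:costs}
Let $\tau\in[0,D]$ be the depth, $t$ the training time, and $\partial_\pm=\partial_t\pm c\,\partial_\tau$. For blocks $\mathbf f(W,\bh)$ with $J=\partial\mathbf f/\partial\bh$ and a cost $\ell$, the master system of pipelined gradient descent is~\cite{HC}
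\begin{subequations}
\label{master}
\begin{align}
\gamma\,\partial_tW&=-(\partial\mathbf f/\partial W)^T\bd,\\
\partial_+\bh&=c\,\mathbf f,\qquad \bh(0,t)=X,\\
\label{master_errors}
\partial_-\bd&=c\,J^T\bd,\qquad \bd(D,t)=\partial\ell/\partial\bh(D,t).
\end{align}
\end{subequations}
The round trip takes the time $T=2D/c$, and the learning rate is $\lambda=1/(\gamma c)$. As in Ref.~\cite{HC}, the batch is fixed.

Let $\Gamma$ be a closed connected subgroup of $SO(n)$, with Lie algebra $\fg$; this includes the unitary groups. An \emph{orthogonal network} has the blocks $\mathbf f=W\bh$ with $W\in\fg$. The inputs and targets are the columns of arbitrary matrices $X$ and $Y$. We use $\ip{A}{B}=\operatorname{tr}A^TB$ and write $\Pi$ for the orthogonal projection onto $\fg$, which commutes with conjugation by $\Gamma$. The force on the parameters is $-\Pi(\bd\bh^T)$.

The network computes $gX$ for some $g\in\Gamma$, and its loss is
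\begin{equation}
\label{loss}
L(g)=\tfrac12|gX-Y|^2=\ell_0-\ip{Y}{gX},
\end{equation}
with a constant $\ell_0$. The two costs $\frac12|\bh-Y|^2$ and $\ell_0-\ip{Y}{\bh}$ therefore agree on every output. In synchronous training their errors differ by $\bh$, and since $\Pi(\bh\bh^T)=0$, they move the parameters identically. At finite $c$ they give different instances of the system \eqref{master}. We call the first, with $\bd(D,t)=\bh(D,t)-Y$, the \emph{residual pipeline}. We call the second, with $\bd(D,t)=-Y$, the \emph{target pipeline}.

For $Z\in\fg$ we define the gradient and the dimensionless curvature by
\begin{equation}
\begin{split}
\ip{\nabla L(g)}{Z}&=\partial_\epsilon L(ge^{\epsilon Z})\big|_{\epsilon=0},\\
\cG(g)Z&=\frac{2D^2}{\gamma c}\,\partial_\epsilon\nabla L(ge^{\epsilon Z})\big|_{\epsilon=0}.
\end{split}
\end{equation}
Thus $\nabla L(g)=-\Pi(g^TYX^T)$, and $\cG$ is symmetric at critical points.

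Consider a zero of the loss, and let $U(\sigma)$ be the map from the input to depth $\sigma$. A change $u$ of the parameters at that depth moves the output by $g\,U^{-1}uU\,X$. Conjugation is an isometry of $\fg$, so the neural tangent kernel is uniform in depth, and the numbers $G$ of Ref.~\cite{HC} are the nonzero eigenvalues of $\cG$. The modes $e^{zt/T}$ of the residual pipeline then obey~\cite{HC}
\begin{equation}
\label{residual}
z^2+G(1-e^{-z})=0 .
\end{equation}
Nonzero roots cross the imaginary axis only at $z=\pm ij\pi$ with $G=j^2\pi^2/2$ and $j$ odd, and there $\operatorname{Re}dz/dG=2G/(G^2+4j^2\pi^2)>0$. The residual pipeline is therefore unstable for all $G>\pi^2/2$. The target pipeline lies outside this analysis, because its error does not vanish at the minimum.

\subsection{The field equation}
\label{sec:field}
In the target pipeline we write $\bh=UX$ and $\bd=-V^TY$, with $U,V\in\Gamma$. The system \eqref{master} becomes
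\begin{equation}
\label{UV}
\begin{split}
&\partial_+U=c\,WU,\qquad U(0,t)=\mathbb I,\\
&\partial_-V=c\,VW,\qquad V(D,t)=\mathbb I,\\
&\gamma\,\partial_tW=-U\,\nabla L(VU)\,U^{-1}.
\end{split}
\end{equation}
Any other initial content of the pipeline is flushed out by the time $D/c$, since $\bh-UX$ and $\bd+V^TY$ are transported with zero inflow.

Initial data are \emph{admissible} if they are $C^1$ and compatible with the boundary conditions: $U=\mathbb I$ and $\partial_\tau U=W$ at $\tau=0$, while $V=\mathbb I$ and $\partial_\tau V=-W$ at $\tau=D$. An example is the filled pipeline, in which $U$ and $V$ come from the synchronous passes. Iteration along the characteristics gives a unique $C^1$ solution, which continues while it is bounded~\cite{CH}. Since $U$ and $V$ stay in $\Gamma$, $\partial_tW$ is bounded, and the solution exists for all $t\ge0$.

The field $g=VU$ is the whole network as seen from depth $\tau$, assembled from the two signals that have just arrived there. \emph{In the target pipeline, for any $\Gamma$, $X$, $Y$ and $c$,}
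\begin{subequations}
\label{wzw}
\begin{align}
\label{wzw_bulk}
&\partial_+\big(g^{-1}\partial_-g\big)=-\frac{2c}{\gamma}\,\nabla L(g),\\
\label{wzw_boundary}
&\partial_-g=0\ \text{ at }\tau=0,\qquad \partial_+g=0\ \text{ at }\tau=D .
\end{align}
\end{subequations}
\emph{Conversely, every $C^2$ solution of \eqref{wzw} arises in this way.}

Proof: define the currents $a=U^{-1}\partial_tU$ and $b=\partial_tV\,V^{-1}$. Since $\partial_++\partial_-=2\partial_t$, the transport equations give
\begin{align*}
\partial_-g&=cVWU+V(2\partial_tU-cWU)=2ga,\\
\partial_+g&=(2\partial_tV-cVW)U+cVWU=2bg .
\end{align*}
Differentiating the transport equations in $t$ gives $\partial_+a=c\,U^{-1}(\partial_tW)U$ and $\partial_-b=c\,V(\partial_tW)V^{-1}$. With the equation of the parameters,
\begin{equation}
\label{currents}
\begin{split}
&\partial_+a=-\frac c\gamma\nabla L,\qquad \partial_-b=-\frac c\gamma\,g\,\nabla L\,g^{-1},\\
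&\partial_tg=bg+ga,\qquad c\,\partial_\tau g=bg-ga ,
\end{split}
\end{equation}
and $a(0,t)=b(D,t)=0$. This is equation \eqref{wzw}. The currents are continuous, and they are $C^1$ along their own characteristics, which is all the regularity used below.

For the converse, set $a=\frac12g^{-1}\partial_-g$, and solve $\partial_tU=Ua$ starting from any smooth path $U(\cdot,0)$ that joins $\mathbb I$ to $g(D,0)$. Put $V=gU^{-1}$ and $W=c^{-1}\partial_+U\,U^{-1}$. The first identity above then gives $\partial_-V=cVW$, and the formula for $\partial_+a$ gives the equation of the parameters. The conditions \eqref{wzw_boundary} keep $U(0,t)$ and $V(D,t)$ equal to $\mathbb I$. \hfill$\square$

Equation \eqref{wzw_bulk} is the equation of motion of the WZW action~\cite{witten} with a potential proportional to $L$. The action involves a single copy of the field, and the equation is invariant under the boosts $\partial_\pm\to e^{\pm\theta}\partial_\pm$ that mix depth and training time. The conditions \eqref{wzw_boundary} say that no wave enters the network from either end.

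One family of networks gives a known integrable theory. Take $\fg$ simple, $X,Y\in\fg$ and the blocks $[W,\bh]$, for which synchronous training is Brockett's double-bracket flow~\cite{brockett}. Up to the normalization of the metric, $\nabla L=-[X,g^{-1}Yg]$. Equation \eqref{wzw_bulk} is then that of the homogeneous sine-Gordon theories~\cite{hsg}, with the zero-curvature form
\begin{equation}
\Big[\partial_++\frac{2c}{\gamma\zeta}\,g^{-1}Yg,\ \partial_-+g^{-1}\partial_-g+\zeta X\Big]=0
\end{equation}
for every $\zeta\ne0$. We do not use integrability in what follows.

\subsection{Energy}
Equations \eqref{currents} give $\partial_tL=\ip{\nabla L}{a+g^{-1}bg}$, and hence the conservation law
\begin{equation}
\partial_t\Big[\frac{\gamma}{2c}\big(|a|^2+|b|^2\big)+L\Big]+\frac\gamma2\,\partial_\tau\big(|a|^2-|b|^2\big)=0 .
\end{equation}
Let $E(t)$ be the average of the first bracket over depth. With $v=g^{-1}\partial_\tau g$,
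\begin{equation}
\label{energy}
\begin{split}
E&=\frac{\gamma}{4cD}\int_0^D|\partial_tg|^2d\tau+\cE[g],\\
\cE[g]&=\frac1D\int_0^D\Big[\frac{\gamma c}4|v|^2+L(g)\Big]d\tau ,
\end{split}
\end{equation}
and the boundary conditions give
\begin{equation}
\label{decay}
\frac{dE}{dt}=-\frac{\gamma}{2D}\big(|a(D,t)|^2+|b(0,t)|^2\big).
\end{equation}
For a filled pipeline, $E(0)$ is the initial loss. \emph{The loss is converted into waves, and training proceeds by radiating them through the two ends.} Integrating along the characteristics also shows that $|a|$ and $|b|$ never exceed their initial maxima by more than $(D/\gamma)\max|\nabla L|$. In particular, the first derivatives of $g$ are bounded for all time.

\section{Training at any signal speed}
\label{sec:global}

\subsection{Static solutions}
A solution of \eqref{wzw} that does not depend on $t$ satisfies
\begin{equation}
\label{static}
g'=gv,\qquad v'=\frac{2}{\gamma c}\nabla L(g),\qquad v(0)=v(D)=0,
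\end{equation}
with $a=-cv/2$ and $b=c\,gvg^{-1}/2$. The constant solutions are the critical points of $L$. We call the others \emph{kinks}. In a kink the output is frozen at a point where $\nabla L\neq0$, while the parameters move forever at the speed $|\nabla L(g(\tau))|/\gamma$.

Let $G_*$ be the maximum of $-\ip{Z}{\cG(g)Z}$ over $g\in\Gamma$ and $|Z|=1$. \emph{There are no kinks if $G_*<\pi^2$.} Proof: equation \eqref{static} gives $D^2v''=\cG(g)v$. Integration by parts and Wirtinger's inequality then give
\begin{equation*}
\pi^2\!\int|v|^2\le D^2\!\int|v'|^2=-\!\int\ip{v}{\cG v}\le G_*\!\int|v|^2,
\end{equation*}
so that $v=0$. \hfill$\square$

\subsection{Convergence}
\label{sec:convergence}
Our main result needs no condition on the learning rate and no convexity.

\emph{For all $c,\gamma>0$ and all admissible initial data, the fields $(g,a,b)$ of the target pipeline converge as $t\to\infty$, uniformly in depth, to a static solution. If the limit is a critical point $p$, and no eigenvalue of $\cG(p)$ is among $-\pi^2,-4\pi^2,-9\pi^2,\dots$, then $W(\cdot,t)$ also converges uniformly, to the parameters of a network that computes $p$.}

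The proof is in Appendix~\ref{app:conv}. The condition on the eigenvalues holds at every local minimum. It also holds at every critical point when $G_*<\pi^2$, and in that range the parameters of every solution converge to a critical point of the loss. At larger learning rates the only new limits are the kinks. There are no periodic or chaotic attractors of $g$ at any learning rate.

\subsection{Stability}
We call a static solution unstable if it has a uniform neighborhood, in the fields $(g,a,b)$, that is left by solutions starting arbitrarily close to it.

\emph{Every kink is unstable, and so is every critical point that is not a local minimum of $L$. For each $c$ and $\gamma$ there is an $\epsilon_0>0$ such that every solution with $E(0)<\min L+\epsilon_0$ converges to a global minimum.}

Proof: the energy takes only finitely many values on static solutions (Appendix~\ref{app:conv}). Let $\epsilon_0$ be positive and smaller than every gap between them. A static solution with $E=\min L$ is a global minimum, so the second claim follows from convergence and from \eqref{decay}.

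For the first claim, it suffices to find arbitrarily close admissible data of lower energy. The solution they start converges to a static solution whose energy is lower by at least $\epsilon_0$. Since $E$ is continuous, it leaves a fixed neighborhood. Near a critical point that is not a local minimum, a filled pipeline with a smaller loss provides such data.

For a kink we use a translation, in the spirit of the instability of nonconstant solutions of Neumann problems~\cite{chafee}. By \eqref{static}, $L-\frac{\gamma c}4|v|^2$ is independent of $\tau$, and it equals $L(g(D))$. The shifted field $g_\epsilon(\tau)=g(\min\{\tau+\epsilon,D\})$ therefore has
\begin{equation}
\cE[g]-\cE[g_\epsilon]=\frac{\gamma c}{2D}\int_0^\epsilon|v|^2d\tau>0,
\end{equation}
where the inequality holds because $v'(0)\ne0$.

The function $g_\epsilon^{-1}g_\epsilon'$ is uniformly within $O(\epsilon)$ of $v$. Replace it by a smooth $\tilde v$ that vanishes at both ends, is still within $O(\epsilon)$ of $v$, and is so close to it in $L^2$ that the energy remains lower. Here $\tilde g$ solves $\tilde g'=\tilde g\tilde v$ with $\tilde g(0)=g_\epsilon(0)$. Finally, take a smooth path $U$ from $\mathbb I$ to $\tilde g(D)$, and put $V=\tilde gU^{-1}$ and $W=U'U^{-1}-\frac12U\tilde vU^{-1}$. These data are admissible and have $g=\tilde g$ and $\partial_tg=0$, so that $E=\cE[\tilde g]$. \hfill$\square$

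\subsection{Rotations of the plane}
Take $\Gamma=SO(2)$ and one sample, with unit input and target. If $\varphi$ is the angle from the target to $gX$, then $L=1-\cos\varphi$, and training is the sine-Gordon equation
\begin{equation}
\partial_t^2\varphi-c^2\partial_\tau^2\varphi+\frac{c^2G}{D^2}\sin\varphi=0,\qquad G=G_*=\frac{D^2}{\gamma c}.
\end{equation}
Its kinks are the librations of a pendulum,
\begin{equation}
\cos\frac\varphi2=\pm k\operatorname{cd}\Big(\frac{\sqrt G\,\tau}{D},k\Big),\qquad \sqrt G=2j\,\mathbf K(k),
\end{equation}
where $0<k<1$, $j$ is a positive integer, and $\mathbf K$ is the complete elliptic integral. Since $\mathbf K$ takes all values above $\pi/2$, kinks exist exactly for $G>\pi^2$. The constant in the bound on $G_*$ is therefore sharp, and the kinks cannot be omitted from the result of Sec.~\ref{sec:convergence}.

\section{Normal modes}
\label{sec:modes}

\subsection{Matched errors for any network}
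\label{sec:matched}
The delay $(2D-\tau-\sigma)/c$ of Ref.~\cite{HC} is the travel time from $\sigma$ to $\tau$ by way of a mirror at the output. The target pipeline has no such mirror. It can be removed for any block and any cost by replacing equation \eqref{master_errors} with
\begin{equation}
\label{matched}
\begin{split}
\partial_-\bd&=c\,J^T\bd+2P\,\partial_t\bh,\\
\partial_-P&=c\,(J^TP+PJ),
\end{split}
\end{equation}
where $\bd=\partial\ell/\partial\bh$ and $P=\partial^2\ell/\partial\bh^2$ at the output. The new term is local and leaves the equilibria unchanged. Its price is the transport of one matrix $P$ per sample.

For an orthogonal network with the squared error, $P=\mathbb I$. The field $\bd-\bh$ then obeys \eqref{master_errors} with the boundary value $-Y$, and it exerts the same force as $\bd$. In this case the matched system is the target pipeline.

\emph{At an interpolating minimum of any network, and for any $c$, every normal mode $e^{st}$ of the matched system has $\operatorname{Re}s<0$ or $s=0$.}

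Proof: at the minimum $\bd=0$, and the Hessian $H$ of the cost is positive semidefinite. Let $\Phi$ be the transition matrix of $J$ along depth, $B=\partial\mathbf f/\partial W$, and $\cJ(\sigma)=\Phi(D,\sigma)B(\sigma)$. The equilibrium value of $P$ is $\Phi(D,\tau)^TH\Phi(D,\tau)$, and its perturbation does not enter the other equations at first order. Let $u$ and $\bm\eta$ be the perturbations of $W$ and $\bh$, and put $\tilde\bd=\bd-P\bm\eta$. The terms in $\partial_t\bm\eta$ cancel, and
\begin{align*}
\partial_+\bm\eta&=cJ\bm\eta+cBu,& \bm\eta(0,t)&=0,\\
\partial_-\tilde\bd&=cJ^T\tilde\bd+cPBu,& \tilde\bd(D,t)&=0 .
\end{align*}
Integrate both equations along their characteristics. In $\bd=P\bm\eta+\tilde\bd$, the first term collects the depths $\sigma<\tau$ and the second the depths $\sigma>\tau$, so that
\begin{equation}
\label{kernel}
\gamma\,\partial_tu(\tau,t)=-\cJ(\tau)^TH\!\int_0^D\!\!\cJ(\sigma)\,u\Big(\sigma,t-\frac{|\tau-\sigma|}c\Big)d\sigma .
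\end{equation}

For a mode with $s\neq0$, let
\begin{equation*}
\psi(\tau)=\int_0^De^{-s|\tau-\sigma|/c}H^{1/2}\cJ(\sigma)u(\sigma)\,d\sigma .
\end{equation*}
Then $\gamma su=-\cJ^TH^{1/2}\psi$. With $\cN=H^{1/2}\cJ\cJ^TH^{1/2}$, differentiation gives the Klein--Gordon problem
\begin{equation}
\label{kg}
\begin{split}
&s^2\psi-c^2\psi''+\frac{2c}\gamma\,\cN(\tau)\,\psi=0,\\
&c\psi'(0)=s\psi(0),\qquad c\psi'(D)=-s\psi(D).
\end{split}
\end{equation}
Multiply by $\bar s\psi^\dagger$, integrate, and take the real part:
\begin{multline*}
\operatorname{Re}s\int_0^D\Big(|s|^2|\psi|^2+c^2|\psi'|^2+\frac{2c}\gamma\psi^\dagger\cN\psi\Big)d\tau\\
+c|s|^2\big(|\psi(0)|^2+|\psi(D)|^2\big)=0 .
\end{multline*}
If $\operatorname{Re}s\ge0$, this forces $\psi(0)=0$, and then $\psi'(0)=0$. Hence $\psi$ vanishes identically, and so do $u$ and the signals. \hfill$\square$

The modes of training are thus the scattering resonances of a barrier given by the depth profile of the neural tangent kernel. The linearization of \eqref{wzw} at a critical point $p$ has the same form, with $(2c/\gamma)\cN$ replaced by $(c/D)^2\cG(p)$. For orthogonal networks the conclusion therefore holds at every local minimum, whether or not it interpolates.

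\subsection{Finitely many layers}
\label{sec:lattice}
The mechanism does not depend on the continuum limit. Consider $N$ layers $\bh_k=F_k(W_k,\bh_{k-1})$. Layer $k$ receives the activation $\bh_{k-1}$ from below. From above it receives an affine function $\bd_k(\cdot)$, the error as a function of its own output, with slope $P_k$. The last layer uses $\bd_N(\cdot)=\partial\ell/\partial\bh$ and its derivative. In each step all layers act at once on the messages of the previous step:
\begin{equation}
\label{lattice}
\begin{split}
W_k^{\rm new}&=W_k-\lambda\Big(\frac{\partial F_k}{\partial W}\Big)^T\bd_k\big(F_k(W_k,\bh_{k-1})\big),\\
\bh_k^{\rm new}&=F_k(W_k^{\rm new},\bh_{k-1}),\\
\bd_{k-1}^{\rm new}(\bh)&=R_k^T\big[\bd_k(\bh_k^{\rm new})+P_kR_k(\bh-\bh_{k-1})\big],
\end{split}
\end{equation}
where $R_k=\partial F_k/\partial\bh$ at $(W_k^{\rm new},\bh_{k-1})$. At an interpolating minimum, let $\cJ_k=\partial\bh_N/\partial W_k$.

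\emph{If $\lambda\|\cJ_k^TH\cJ_k\|<1$ for each $k$ separately, then every normal mode $\Lambda^n$ of \eqref{lattice} has $|\Lambda|<1$ or $\Lambda=1$.}

Proof: let $\Phi_k=\partial\bh_N/\partial\bh_k$, and let $u_k[n]$ be the perturbation of $W_k$ before step $n$. To first order, write the messages sent in step $n$ as $\Phi_k\bm\eta_k=\mathbf p_k[n]$ and $\bd_k(\bm\eta)=\Phi_k^TH(\Phi_k\bm\eta+\mathbf q_k[n])$. Equation \eqref{lattice} gives $\mathbf p_0=\mathbf q_N=0$ and
\begin{align*}
\mathbf p_k[n]&=\mathbf p_{k-1}[n-1]+\cJ_ku_k[n+1],\\
\mathbf q_{k-1}[n]&=\mathbf q_k[n-1]+\cJ_ku_k[n+1].
\end{align*}
The parameters change by $-\lambda\cJ_k^TH(\mathbf p_{k-1}[n-1]+\cJ_ku_k[n]+\mathbf q_k[n-1])$. For a mode with $w_k=H^{1/2}\cJ_ku_k$, this reads
\begin{equation*}
(\Lambda-1)u_k=-\lambda\cJ_k^TH^{1/2}\Big(w_k+\sum_{j\ne k}\Lambda^{1-|k-j|}w_j\Big).
\end{equation*}
Put $\rho=1/\Lambda$, multiply by $\rho u_k^\dagger/\lambda$, and sum over $k$:
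\begin{equation}
(1-\rho)\sum_k\Big(\frac{|u_k|^2}\lambda-|w_k|^2\Big)+\sum_{j,k}\rho^{|k-j|}w_k^\dagger w_j=0 .
\end{equation}
The first sum is positive by assumption, and $\operatorname{Re}(1-\rho)>0$ for $|\rho|\le1$, $\rho\ne1$. The real part of the second sum is harmonic in $\rho$. At $\rho=e^{i\theta}$ it equals $\frac12\sum_\pm|\sum_ke^{\pm ik\theta}w_k|^2$, so it is nonnegative on the whole unit disk. There is therefore no root with $|\rho|\le1$ other than $\rho=1$. \hfill$\square$

For a uniform kernel, $\|\cJ_k^TH\cJ_k\|=G/(2N^2\lambda)$ with $G$ the largest eigenvalue. The condition is then $G<2N^2$, in place of $G<\pi^2/2$.

\subsection{Acceleration without momentum}
\label{sec:rate}
At a local minimum of an orthogonal network, each eigenvalue $G>0$ of $\cG$ gives a scalar problem \eqref{kg} with a constant mass. Let $r(G)$ be the infimum of $-T\operatorname{Re}s$ over its modes, which is the decay rate per round trip. Appendix~\ref{app:rate} proves that \emph{$r$ is bounded away from zero on compact subsets of $(0,\infty)$, and}
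\begin{equation}
\label{rates}
r(G)=
\begin{cases}
G+O(G^2),& G\to0,\\
(4\pi^2+o(1))/G,& G\to\infty .
\end{cases}
\end{equation}
Soft directions relax as in gradient flow. Stiff directions oscillate, and their amplitude leaks slowly through the ends.

Let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue. The learning rate scales all eigenvalues by a common factor. By \eqref{rates}, the best choice for large $\chi$ balances the two ends of the spectrum, at $G_{\max}\simeq2\pi\sqrt\chi$. \emph{At the best learning rate, the slowest decaying mode of the target pipeline has the rate}
\begin{equation}
\label{accelerated}
r=\frac{2\pi+o(1)}{\sqrt\chi}\qquad(\chi\to\infty).
\end{equation}

The residual pipeline requires $G_{\max}\le\pi^2/2$, and for small $G$ equation \eqref{residual} has the root $z=-G+O(G^2)$. Its rate is therefore at most $(\pi^2/2+o(1))/\chi$. A synchronous method makes one step per round trip, and the optimally tuned heavy ball contracts by $(\sqrt\chi-1)/(\sqrt\chi+1)$ per step~\cite{polyak}, a rate of $2/\sqrt\chi$. The rate \eqref{accelerated} is $\pi$ times larger, with the inertia supplied by the signals in transit. This comparison is in elapsed time at a given signal speed, and not in the number of operations, since every layer of a pipeline works at every step.

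\section{Conclusion}
\label{sec:conclusion}

For orthogonal networks, the master system of Ref.~\cite{HC} contains a conservative relativistic field theory, the WZW model with the loss as its potential. Its absorbing boundaries make every solution converge, at every learning rate. Two costs that define the same loss and the same synchronous training can differ completely in a pipeline, one having a Hopf threshold and the other none. The threshold is thus a property of the reflection at the output, and the delay alone does not impose it. Near an interpolating minimum this reflection can be cancelled for any network, and for a uniform kernel the delay then accelerates training.

Our nonlinear results are restricted to orthogonal networks in the continuum, with a fixed batch. For general blocks and for finitely many layers we have treated only normal modes. We have shown that the kinks are unstable, but not that a random filled pipeline avoids them with probability one. It is also open whether the integrability of the double-bracket case can be made compatible with the absorbing boundaries, and whether the rate \eqref{accelerated} can be retained for kernels that vary with depth, whose barriers may trap waves.

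\appendix

\section{Proof of convergence}
\label{app:conv}

Constants $C$ may depend on the network, the data, $c$, $\gamma$ and the initial state, but not on $t$ or $\tau$. The idea is that, when little energy is radiated, the field is close to the solution of an ordinary differential equation in depth.

\emph{A function on the group.} For $p\in\Gamma$, let $(\hat g,\hat v)(\tau;p)$ solve the differential equations in \eqref{static} with $\hat g(0)=p$ and $\hat v(0)=0$. Put $\hat a=-c\hat v/2$ and $\hat b=c\,\hat g\hat v\hat g^{-1}/2$. These fields solve \eqref{currents}, and they form a static solution exactly when $\hat v(D;p)=0$. The function $e(p)=\cE[\hat g(\cdot\,;p)]$ is real analytic on $\Gamma$.

Under a variation $\delta g=g\xi$ we have $\delta v=\xi'+[v,\xi]$ and $\ip{v}{[v,\xi]}=0$. An integration by parts gives, at $\hat g$,
\begin{equation}
\label{variation}
\delta\cE=\frac{\gamma c}{2D}\ip{\hat v(D;p)}{\xi(D)},
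\end{equation}
so that $|\nabla e(p)|\le C|\hat v(D;p)|$.

We use the \L ojasiewicz inequality~\cite{loj,HJ} in the following form. For a real-analytic function $e$ on a compact analytic manifold and any number $e_0$, there are $\theta\in(0,\frac12]$ and $C$ such that
\begin{equation}
\label{lojasiewicz}
|e(p)-e_0|^{1-\theta}\le C|\nabla e(p)|
\end{equation}
whenever $e(p)$ is close enough to $e_0$. In particular, $e$ has finitely many critical values. By \eqref{variation}, the energies of the static solutions are among them.

\emph{Sidewise estimate.} Fix $t\ge T$, and let
\begin{equation*}
p=g(0,t),\qquad d(t)^2=E(t-T)-E(t+T).
\end{equation*}
Let $\alpha=a-\hat a$, $\beta=b-\hat b$ and $\vartheta=g-\hat g$, with the hatted fields taken at this $p$. On the intervals $I(\tau)=\{t':|t'-t|\le T-\tau/c\}$ define
\begin{equation*}
Q(\tau)=\int_{I(\tau)}\big(|\alpha|^2+|\beta|^2+|\vartheta|^2\big)\,dt' .
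\end{equation*}
At $\tau=0$ we have $\alpha=0$, $\beta=b$ and $\partial_tg=bg$, so that $Q(0)\le Cd^2$ by \eqref{decay}. Equations \eqref{currents} give
\begin{equation*}
\begin{split}
&|\partial_+\alpha|+|\partial_-\beta|\le C|\vartheta|,\\
&c\,\partial_\tau\vartheta=\beta g-g\alpha+\hat b\vartheta-\vartheta\hat a .
\end{split}
\end{equation*}
The ends of $I(\tau)$ move inward along characteristics, so the endpoint terms in $Q'$ are nonpositive. Hence $Q'\le CQ$, and
\begin{equation}
\label{sidewise}
Q(\tau)\le Cd(t)^2,\qquad 0\le\tau\le D .
\end{equation}
The interval $I(D)$ has length $T$, and on it $\beta=-\hat b(D)$ at the output. Therefore
\begin{equation}
\label{endpoint}
|\hat v(D;p)|\le Cd(t).
\end{equation}

\emph{Energy to second order.} Integrating \eqref{sidewise} over depth gives a time $t_*\in I(D)$ at which $\alpha$, $\beta$ and $\vartheta$ are $O(d)$ in $L^2(0,D)$. At that time $\partial_tg$ and $v-\hat v$ are $O(d)$ in $L^2$, and $|g(0,t_*)-p|\le Cd$.

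The functional $\cE$ is a smooth function of $(g(0),v)\in\Gamma\times L^2$, with derivatives that are bounded on bounded sets. At $(p,\hat v)$ its first derivative is $O(d)$, by \eqref{variation} and \eqref{endpoint}. Taylor's formula and \eqref{energy} then give $|E(t_*)-e(p)|\le Cd^2$. Since $E$ is monotone,
\begin{equation}
\label{second}
|E(t-T)-e(p)|\le Cd(t)^2 .
\end{equation}

\emph{Finite length.} The energy decreases to a limit $E_\infty$, so $d(t)\to0$, and $e(p)\to E_\infty$ by \eqref{second}. Put $\Delta(t)=E(t)-E_\infty$. For large $t$, equations \eqref{lojasiewicz}, \eqref{endpoint} and \eqref{second} give
\begin{equation*}
\Delta(t-T)\le Cd^{1/(1-\theta)}+Cd^2\le Cd^{1/(1-\theta)} .
\end{equation*}
If $d>0$, the concavity of the power $\theta$ gives
\begin{equation*}
\Delta(t-T)^\theta-\Delta(t+T)^\theta\ge\theta\,\Delta(t-T)^{\theta-1}d^2\ge d/C,
\end{equation*}
and the outer inequality is trivial if $d=0$. Summing over $t=nT$ shows that
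\begin{equation}
\label{summable}
\sum_nd(nT)<\infty .
\end{equation}
By \eqref{decay} and the Cauchy--Schwarz inequality, $\int_0^\infty|\partial_tg(0,t)|\,dt<\infty$. Thus $g(0,t)$ has a limit $p_\infty$, and $\hat v(D;p_\infty)=0$ by \eqref{endpoint}.

Since $\partial_tg$ is bounded, \eqref{sidewise} implies that $g(\cdot,t)\to\hat g(\cdot\,;p_\infty)$ uniformly. Integrating \eqref{currents} along the characteristics, from $a(0,t)=0$ and $b(D,t)=0$, gives the uniform convergence of $a$ and $b$.

\emph{The parameters.} Suppose that $p_\infty$ is critical and satisfies the condition on the eigenvalues. The function $\hat v$ solves the linear equation $D^2\hat v''=\cG(\hat g)\hat v$ with $\hat v(0)=0$, so $\hat v(D)=S(p)\,\hat v'(0)$ with a matrix $S(p)$ that is continuous in $p$. At $p_\infty$,
\begin{equation*}
S=D\,\frac{\sinh\sqrt{\cG}}{\sqrt{\cG}},
\end{equation*}
which is invertible by assumption. For large $t$, equation \eqref{endpoint} therefore gives $|\hat v'(0)|\le Cd$, and then $|\nabla L(\hat g)|=\frac{\gamma c}2|\hat v'|\le Cd$ at every depth. With \eqref{sidewise},
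\begin{equation*}
\int_{I(D)}\gamma|\partial_tW|\,dt'=\int_{I(D)}|\nabla L(g)|\,dt'\le Cd(t).
\end{equation*}
For $t=nT$ the intervals $I(D)$ cover all large times, so \eqref{summable} shows that $W$ converges uniformly. Finally, $\partial_\tau U=WU-Ua/c$ with $a\to0$, and $U(D,t)=g(D,t)$. The limiting parameters therefore compute $p_\infty$. \hfill$\square$

\section{Decay rates}
\label{app:rate}

Put $x=2\tau/D-1$, $M=G/4$ and $\zeta=sT/4=-\alpha+i\omega$. The scalar problem becomes
\begin{equation}
\label{scalar}
\psi''=(\zeta^2+M)\psi,\qquad \psi'(\pm1)=\mp\zeta\psi(\pm1),
\end{equation}
and $r=4\inf\alpha$. For $M>0$ there is no mode with $\zeta=0$, so $\alpha>0$ by Sec.~\ref{sec:matched}.

\emph{Real modes.} Let $k=\sqrt{\alpha^2+M}$. An odd mode would need $\alpha=k\coth k>k$, which is impossible. An even mode has $\alpha=k\tanh k$, that is, $k/\cosh k=\sqrt M$. Every real mode thus has
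\begin{equation}
\label{realbound}
\alpha\ge\sqrt M\tanh\sqrt M,
\end{equation}
and for small $M$ there is one with $\alpha=M+O(M^2)$.

\emph{Complex modes.} Let $\omega\ne0$, normalize $\|\psi\|=1$ in $L^2(-1,1)$, and put $q=\|\psi'\|$. Multiply \eqref{scalar} by $\bar\psi$ and integrate. The imaginary and real parts give
\begin{equation*}
|\psi(1)|^2+|\psi(-1)|^2=2\alpha,\qquad |\zeta|^2=q^2+M .
\end{equation*}
Next multiply by $x\bar\psi'$, integrate, and take the real part. With $I=\operatorname{Im}\int x\psi\bar\psi'\,dx$, so that $|I|\le q$,
\begin{equation*}
\alpha(q^2+M)-\frac{q^2}2=(2\alpha^2-q^2)\Big(\alpha-\frac12\Big)+2\alpha\omega I .
\end{equation*}
Since $|\omega|\le\sqrt{q^2+M}$, it follows that
\begin{equation}
\label{multiplier}
q^2-\alpha^2\le\alpha\big(q+\sqrt{q^2+M}\big)^2 .
\end{equation}

Let $l$ be the linear function with the same end values as $\psi$. Then $\|l\|^2\le2\alpha$, and Wirtinger's inequality gives $\|\psi-l\|\le2q/\pi$. Hence $q\ge q_0=\frac\pi2(1-\sqrt{2\alpha})$. If $\alpha\le1/8$, then $q_0\ge\pi/4$, and \eqref{multiplier} gives
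\begin{equation}
\label{complexbound}
\alpha\ge\frac{1-\alpha^2/q_0^2}{\big(1+\sqrt{1+M/q_0^2}\big)^2}\ge\frac1{5(1+2M)} .
\end{equation}
In all cases $\alpha\ge1/(8+10M)$. Together with the real modes, this proves the bound on compact sets and the first line of \eqref{rates}. As $M\to\infty$, any sequence of modes with $\alpha\to0$ is complex by \eqref{realbound} and has $q_0\to\pi/2$. The first inequality in \eqref{complexbound} then gives $\alpha\ge(\pi^2/4-o(1))/M$.

This bound is attained. The function $\psi=\cos kx$ solves \eqref{scalar} with $\zeta=k\tan k$ whenever $\cos k=ik/\sqrt M$. For large $M$, the implicit function theorem gives a root $k=\frac\pi2(1-i/\sqrt M)+O(1/M)$. Since $\zeta^2=-M-k^2$, its real part has the size
\begin{equation*}
\alpha=\frac{|\operatorname{Im}k^2|}{2\sqrt M}+O(M^{-3/2})=\frac{\pi^2}{4M}+O(M^{-3/2}).
\end{equation*}
With $r=4\inf\alpha$ and $M=G/4$, this is the second line of \eqref{rates}. \hfill$\square$

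\end{document}
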